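# Fixed Points of the Heteroscedastic Mean-Shift Function at the Optimal Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the centroids of heteroscedastic Gaussian clusters can be recovered as fixed points of the mean-shift function. Pastor, Dupraz, Hbilou and Ansel proved that a centroid becomes a fixed point when the sample size $N$ and then the separation $\Delta$ tend to infinity, provided that all covariance matrices commute. We remove the commutation hypothesis and find the exact condition on the kernel for their conclusion to hold. We then dispense with both limits. For the Wald kernel in large dimension $d$, a separation of order $d^{1/4}$ and order $\sqrt d$ vectors per cluster suffice: there is exactly one fixed point of large weight per cluster, and the iteration converges to it geometrically. Finally, for known covariances, we determine up to constants the best separation attainable by any non-increasing kernel. For fixed cluster proportions and $\log N$ at most a small multiple of $d$, it is
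$$\Delta^2\asymp \frac dN+\sqrt{\frac d{\log(2+N/\sqrt d)}}.$$
The dependence on the smallest cluster proportion is also determined.

## 1. Introduction

Mean-Shift (Comaniciu and Meer, 2002) clusters data without knowing the number $K$ of clusters. It repeatedly replaces a point by a weighted average of nearby data, and takes the resulting fixed points as centroid estimates.

Much of its theory concerns the convergence of this iteration (Huang et al., 2018; Yamasaki and Tanaka, 2023). Less is known about the location of the limits. For spherical Gaussian clusters, Azizyan et al. (2015, Theorem 8) bound the clustering risk for large $N$ when the centroids are at distance of order $\sqrt d$. The deflation heuristic of Huang et al. (2018) uses the same order of separation. Nguyen (2026) uses a contraction argument to obtain one mode per component for a mixture density with common covariance. That result concerns the density rather than a sample.

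The closest work is Pastor et al. (2026), where each measurement vector has its own covariance matrix. They introduce a mean-shift function $G_N$ for this model, the Wald kernel, and the algorithm CENTREx. Their Theorem 1 states that, when $N\to\infty$ and then all centroids but one move to infinity, $G_N(\varphi)-\varphi$ vanishes if and only if $\varphi$ is the remaining centroid. This theorem leaves three questions open.

1. All the true and estimated covariance matrices must be diagonal in one orthonormal basis, and the kernel $w$ must be continuous with $tw(t)\to0$. Are these hypotheses needed?
2. The point $\varphi$ is chosen before the limits are taken. For a finite data set, how many fixed points are there, where are they, and does the iteration find them?
3. The theorem gives no order of magnitude for $N$ or for the separation. What is needed in dimension $d$, and how much can the kernel help?

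## 2. Contributions and paper outline

Our contributions answer these questions.

1. Theorem 1 proves the conclusion of Pastor et al. without commutation or continuity. It holds if and only if $\sqrt t\,w(t)\to0$.
2. Theorem 2, our main result, holds at finite sample size and separation. It gives exactly $K$ fixed points in an observable region, geometric convergence on that region, and an error bound. Corollary 1 applies it to the Wald kernel at separation of order $d^{1/4}$.
3. Corollary 2 and Theorem 3 identify the optimal separation up to constants. The lower bound holds simultaneously for all non-increasing kernels, including those chosen after seeing the data.

The scale $d^{1/4}$ is known for other distance-based methods (Arora and Kannan, 2005; Dasgupta and Schulman, 2007), and spectral methods can do better (Vempala and Wang, 2004). Our optimality statements concern the mean-shift function, not all clustering methods.

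Sections 3 and 4 present the model and the mean-shift function. Section 5 contains the general theorems, Section 6 treats the Wald kernel, and Section 7 the optimal separation. Proofs are in the appendices.

## 3. Notation and cluster model

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The cdf and pdf of $\chi^2_d$ are $F$ and $f$, and $\psi(x)=\min(x^2/d,x)$. The positive constants $c,C$ may change from line to line. Outside Appendix A, they depend at most on the parameters $\lambda$ and $\Lambda$ introduced below.

**Cluster model.** There are $K\ge2$ distinct centroids $\mu_1,\dots,\mu_K\in\mathbb R^d$, with separation $\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|$. We observe
$$Y_n=\mu_{\kappa_n}+Z_n,\qquad Z_n\sim\mathcal N(0,\mathbf C_n),\qquad 1\le n\le N,$$
with deterministic labels $\kappa_n$ and independent $Z_n$. (Independence is implicit in Pastor et al., who use Kolmogorov's strong law.) Cluster $k$ is $\mathcal C_k=\{n:\kappa_n=k\}$, and $N_k$ is its size. We are also given deterministic symmetric matrices $\mathbf C'_n$, regarded as estimates of the $\mathbf C_n$.

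**Assumption 1.** For some $a_0\in(0,1/2]$, every $N_k$ is at least $n_0:=a_0N$.

**Assumption 2.** For some $\lambda\ge1$, the eigenvalues of all $\mathbf C_n$ and $\mathbf C'_n$ lie in $[1/\lambda,\lambda]$.

**Comment.** Nothing is assumed about the eigenvectors.

## 4. Centroid estimation

A kernel is a non-increasing function $w:[0,\infty)\to[0,\infty)$. Put
$$P_n=(\mathbf C'_n)^{-1},\qquad q_n(\varphi)=(Y_n-\varphi)^{\mathsf T}P_n(Y_n-\varphi),\qquad Q_n=Z_n^{\mathsf T}P_nZ_n,$$
$$W(\varphi)=\sum_nw(q_n(\varphi)),\qquad M(\varphi)=\sum_nw(q_n(\varphi))P_n .$$
We call $W(\varphi)$ the weight of $\varphi$. Where it is positive, the mean-shift function of Pastor et al. is
$$G_N(\varphi)=M(\varphi)^{-1}\sum_nw(q_n(\varphi))P_nY_n .$$
For continuous $w$, the cost $J(\varphi)=\sum_n\int_0^{q_n(\varphi)}w(t)\,dt$ has gradient $2M(\varphi)(\varphi-G_N(\varphi))$. Fixed points are therefore critical points of $J$.

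## 5. Convergence analysis

### 5.1 The asymptotic criterion

In this subsection, the sequences $\kappa_n,\mathbf C_n,\mathbf C'_n$ are infinite and Assumption 1 holds for all large $N$. Fix $\mu_{k_0}=\varphi_0$, let the other centroids vary, and set $D=\min_{k\ne k_0}\|\mu_k-\varphi_0\|$. We call $\varphi$ an *asymptotic fixed point* if
$$\lim_{D\to\infty}\ \operatorname{ess\,sup}\ \limsup_{N\to\infty}\|G_N(\varphi)-\varphi\|=0 .$$
This is the "ess.lim.sup" criterion of Pastor et al.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $w$ be a positive kernel. If $\sqrt t\,w(t)\to0$ as $t\to\infty$, then $\varphi$ is an asymptotic fixed point if and only if $\varphi=\varphi_0$. Otherwise, $\varphi_0$ is not an asymptotic fixed point.*

**Proof.** See Appendix A. ∎

This contains equivalence (A) of their Theorem 1. Their equivalence (B) is the same statement after an orthogonal change of coordinates.

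### 5.2 Main result

We describe a kernel by its transition width $h$ and the fraction $p$ of a cluster that it retains.

**Assumption 3.** The kernel is continuously differentiable and $w\le1$. There are $h\ge1$, $p>0$, $\Lambda\ge1$, $t_0\in(0,\infty]$, and a non-increasing $\bar w:\mathbb R\to[0,\Lambda]$ vanishing on $(t_0,\infty)$, such that $w+h|w'|\le\bar w$ on $[0,\infty)$ and, for all $n$,
$$\mathbb E\,w(Q_n+h)\ge p,\qquad \mathbb E\,\bar w(Q_n-h)\le\Lambda p .$$

**Comment.** Shifting the argument by $h$ changes the expected weight by at most a constant factor. For a positive kernel, $t_0=\infty$.

Define
$$\bar p=\max_n\mathbb E\,e^{-(Q_n-t_0)_+/h}\in[p,1],\qquad L(s)=\frac1{ph}\max_n\int_s^\infty\mathbb E\,\bar w(Q_n+t)\,dt .$$
The function $L$ measures the influence of distant clusters. Given $\eta\in(0,1/2]$, set
$$A=\log\frac1{a_0\eta}\ge1,\qquad s=\frac{\Delta^2}{16\lambda},\qquad \mathcal U=\{\varphi:W(\varphi)\ge n_0p/4\}.$$
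Testing membership of $\mathcal U$ uses the lower bounds $a_0$ and $p$, but not $K$.

**Theorem 2.** *There are $C_0,C,c_0>0$, depending only on $\lambda$ and $\Lambda$, with the following property. Suppose that Assumptions 1–3 hold and that*
$$h\ge C_0\Big(A+\log\frac{\bar p}p\Big),\qquad n_0p\ge C_0\Big(\frac dh+A\Big),\qquad s\ge h,\qquad L(s)\le\frac{a_0\eta}{C_0}.\tag{1}$$
*Let $\mathcal B_k$ be the closed ball with centre $\mu_k$ and radius $c_0\sqrt h\le\Delta/64$. On an event $\mathcal E$ of probability at least $1-\eta$:*

*(i) The set $\mathcal U$ contains every $\mathcal B_k$. It contains exactly $K$ fixed points of $G_N$, one point $\hat\varphi_k$ in each $\mathcal B_k$, and these are strict local minimizers of $J$.*

*(ii) For every $\varphi\in\mathcal U$, with nearest centroid $\mu_k$, the iterates satisfy $\|G_N^{\,\ell}(\varphi)-\hat\varphi_k\|\le2^{-\ell}\sqrt h$ for all $\ell\ge1$.*

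*Moreover, for each $k$,*
$$\mathbb E\big[\|\hat\varphi_k-\mu_k\|^2\mathbf 1_{\mathcal E}\big]\le C\Big(\frac{d+A}{N_kp}+\frac{hL(s)}{a_0\eta}+e^{-s/C}\Big).\tag{2}$$

**Proof.** See Appendix B. ∎

## 6. The Wald kernel

### 6.1 Separation and sample size

The Wald kernel is $w=1-F$. Beyond Assumption 2, it requires only the traces of the matrices $P_n\mathbf C_n$ to be calibrated.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose that $d-\tau\le\operatorname{tr}(P_n\mathbf C_n)\le d+\sqrt d$ for all $n$, where $\tau\ge0$. There are $p,c,C>0$, depending only on $\lambda$, such that the following holds. If*
$$d\ge CA^2,\qquad n_0\ge C\sqrt d,\qquad \Delta^2\ge C\big(\tau+\sqrt{dA}\big),$$
*then Theorem 2 applies to the Wald kernel with $h=\sqrt d$, and*
$$\mathbb E\big[\|\hat\varphi_k-\mu_k\|^2\mathbf 1_{\mathcal E}\big]\le C\Big(\frac d{N_k}+\sqrt d\,e^{-c\psi(\Delta^2)}\Big).$$

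**Proof.** See Appendix C.1. ∎

If also $\psi(\Delta^2)\ge C\log N$, the error has the order $d/N_k$ obtained with known labels.

**Remark 1.** The restriction to $\mathcal U$ cannot be dropped. Let $\mathbf C_n=\mathbf C'_n=I$ and $\log N\le cd$, with $c$ small. With high probability, all data are more than $1.3\sqrt d$ apart. On the unit ball around $Y_n$, we then have $w(q_n)\ge1/2$ and $w(q_j)\|Y_j-Y_n\|\le e^{-c'd}$ for $j\ne n$, with $c'$ absolute. Hence $G_N$ maps this ball into itself. By Brouwer's theorem, there are at least $N$ fixed points, whatever the separation.

### 6.2 Initialization

CENTREx starts from a data point $Y_j$, performs one step with $\mathbf C'_n+\mathbf C'_j$ in place of $\mathbf C'_n$, and then iterates $G_N$. Pastor et al. present this first step as a heuristic. The next result justifies it.

**Proposition 1.** *Suppose that $\mathbf C'_n=\mathbf C_n$, that the conditions of Corollary 1 hold with $\tau=0$ and $C$ large enough, and that $n_0\ge C\sqrt d/\eta$. For each $j$, with probability at least $1-5\eta$, the event $\mathcal E$ occurs and this iteration started at $Y_j$ converges to $\hat\varphi_{\kappa_j}$.*

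**Proof.** See Appendix C.2. ∎

## 7. The optimal separation

Set $B=\log_+(n_0/\sqrt d)$ and
$$\Delta_*^2=\frac d{n_0}+A\sqrt{\frac d{A+B}} .\tag{3}$$

### 7.1 A kernel that attains it

Fix a non-increasing $C^1$ function $\omega$ with $|\omega'|\le2$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The kernel
$$w_{p,h}(t)=\omega\big((t-F^{-1}(p))/h\big)$$
is a smoothed version of the acceptance indicator of the Wald test of size $1-p$.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\mathbf C'_n=\mathbf C_n$. There is $C=C(\lambda)$ such that, if*
$$n_0\ge CA,\qquad d\ge CA^2(A+B),\qquad \Delta\ge C\Delta_*,$$
*then Theorem 2 applies to $w_{p,h}$, for some $p$ and $h$ depending only on $d$, $n_0$ and $\lambda$.*

**Proof.** See Appendix C.3. ∎

### 7.2 No kernel does better

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $1\le N_1\le N_2$, $N=N_1+N_2$, $\log N\le c_2d$ and $0\le\tau\le d/2$. Define $\Delta_*$ with $a_0=N_1/N$ and $\eta=1/10$, and put $\Delta^2=c_1(\tau+\Delta_*^2)$. Take $\mathbf C'_n=I$ and two clusters of sizes $N_1,N_2$ with laws*
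$$\mathcal N(\mu_1,I),\qquad \mathcal N\big(\mu_2,(1-\tau/d)I\big),\qquad \|\mu_1-\mu_2\|=\Delta .$$
*With probability at least $9/10$, there is no kernel for which $G_N$ has a fixed point within distance $\Delta/50$ of $\mu_1$.*

**Proof.** See Appendix D. ∎

Take $\eta=1/10$ and $\tau=0$. Theorem 3 shows that (3) is the optimal order in $d$, $N$ and $a_0$ throughout the range of Corollary 2, even for identity covariances. The Wald kernel attains this order when $n_0\ge C\sqrt d$ and $B=O(A)$.

With estimated covariances and fixed $a_0$ and $\eta$, the order $\Delta^2\asymp\tau+\sqrt d$ of Corollary 1 is also optimal, for $\tau\le d/2$ and $\log N\le c_2d$. Indeed, apply Theorem 3 with $(\tau+\sqrt d)/2$ in place of $\tau$, and take $\mathbf C'_n=(1+d^{-1/2})^{-1}I$, which merely rescales the kernel. The traces then lie in $[d-\tau,d+\sqrt d]$.

## 8. Conclusion and perspectives

Centroids can be recovered as mean-shift fixed points at finite sample size and separation, without common eigenvectors. For known covariances, the required separation is (3).

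Several questions remain. Our constants are not optimized, and both corollaries require a large dimension. Proposition 1 controls each initializer separately and does not cover the marking step of CENTREx. We have not given a data-driven initialization for the kernel of Corollary 2.

## Appendix A. Proof of Theorem 1

The coordinatewise symmetry used by Pastor et al. is replaced by a strict form of Anderson's (1955) inequality. Write $|x|_P^2=x^{\mathsf T}Px$.

**Lemma 1.** *Let $w$ be a positive kernel, $\mathbf C$ and $P$ positive definite, and $Z\sim\mathcal N(0,\mathbf C)$. Put $b(\theta)=\mathbb E[w(|Z+\theta|_P^2)P(Z+\theta)]$. Then $b(0)=0$ and $\langle\theta,b(\theta)\rangle>0$ for $\theta\ne0$. Also, $b(\theta)$ is continuous in $(\mathbf C,P)$.*

**Proof.** Symmetry gives $b(0)=0$. The kernel has countably many discontinuities and $|Z+\theta|_P^2$ has no atom. Dominated convergence therefore gives the continuity. It also gives $2b(\theta)=\nabla_\theta\,\mathbb E\int_0^{|Z+\theta|_P^2}w$.

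Let $g_t(x)=\mathbb P(|Z+x\theta|_P^2\le t)$. Differentiating the Gaussian density and using Fubini's theorem,
$$2\langle\theta,b(\theta)\rangle=\int_0^\infty w(t)\,\mathbb E\big[\mathbf 1\{|Z+\theta|_P^2>t\}\,\theta^{\mathsf T}\mathbf C^{-1}Z\big]dt=-\int_0^\infty w(t)g_t'(1)\,dt .$$
For $t>0$ and $\theta\ne0$, the function $g_t$ is positive, even, real-analytic, and tends to $0$ at infinity. It is log-concave by (T1) of Appendix E, so $g_t'(1)\le0$. Equality would make $g_t$ constant on $[0,1]$, hence on $\mathbb R$, which is impossible. ∎

Fix $\varphi$, and let $\theta=\varphi_0-\varphi$ and $U_N=N^{-1}\sum_nw(q_n)P_n(Y_n-\varphi)$. Then $G_N(\varphi)-\varphi=(M/N)^{-1}U_N$. For fixed centroids, the summands of $U_N$ and $M$ have bounded variances. So $U_N-\mathbb EU_N$ and $(M-\mathbb EM)/N$ tend to $0$ almost surely.

For $n\in\mathcal C_{k_0}$, Markov's inequality gives $\mathbb Ew(q_n)\ge\frac12w(2\lambda^2d+2\lambda\|\theta\|^2)>0$. Also $\|M/N\|\le\lambda w(0)$. Thus, almost surely, $\limsup_N\|G_N(\varphi)-\varphi\|$ lies between two positive multiples of $\limsup_N\|\mathbb EU_N\|$, with factors independent of the other centroids. Hence $\varphi$ is an asymptotic fixed point if and only if
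$$\lim_{D\to\infty}\limsup_N\|\mathbb EU_N\|=0.\tag{4}$$

Suppose that $\sqrt t\,w(t)\to0$. Each summand of $NU_N$ has norm at most $\sqrt{\lambda q_n}\,w(q_n)$, which is bounded. For $n\notin\mathcal C_{k_0}$, $q_n\to\infty$ in probability as $D\to\infty$, uniformly in $n$. These indices therefore do not contribute to (4). The cluster $\mathcal C_{k_0}$ contributes $0$ if $\theta=0$. If $\theta\ne0$, Lemma 1 and compactness in $(\mathbf C,P)$ show that the inner product of its contribution with $\theta$ is at least $a_0c(\theta)>0$. This proves the first claim.

For the second, take $\varphi=\varphi_0$ and $\mu_k=\varphi_0+(x+k)v$ for $k\ne k_0$, with $v$ a unit vector and $x\ge K$. If $n\notin\mathcal C_{k_0}$ and $\|Z_n\|\le x/(2\lambda^2)$, then
$$\langle v,P_n(Y_n-\varphi_0)\rangle\ge\frac x{2\lambda},\qquad q_n\le9\lambda x^2 .$$
By Gaussian tails, the complementary event contributes $o(1)$ as $x\to\infty$, uniformly in $n$. Thus, for large $x$ and $N$,
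$$\langle v,\mathbb EU_N\rangle\ge \frac{a_0}{4\lambda}\,x\,w(9\lambda x^2)-o(1).$$
So (4) forces $\sqrt t\,w(t)\to0$. ∎

## Appendix B. Proof of Theorem 2

### B.1 A uniform bound on the noise

Put $X_n=P_nZ_n$, $\delta_n=\varphi-\mu_{\kappa_n}$ and $\zeta_n=\langle X_n,\delta_n\rangle/\|\delta_n\|$, with $\zeta_n=0$ if $\delta_n=0$. Then
$$q_n(\varphi)-Q_n=-2\|\delta_n\|\zeta_n+\delta_n^{\mathsf T}P_n\delta_n\ge-\lambda\zeta_n^2 .\tag{5}$$
Let $\mathcal I(\varphi)=\{n:\min(Q_n,q_n(\varphi))\le t_0\}$. It contains every $n$ with $\bar w(q_n(\varphi))>0$ or $w(Q_n+h)>0$.

**Lemma 2.** *There is $C_1=C_1(\lambda)$ such that, for $h\ge C_1$ and $T\ge0$, the following holds with probability at least $1-\eta/4$. For all $\varphi$ and all unit vectors $v$,*
$$\sum_{n\in\mathcal I(\varphi)}\big[(\langle X_n,v\rangle^2-T)_++(\zeta_n^2-T)_+\big]\le\Xi(T):=C_1\big(d+A+N\bar p\,e^{-T/C_1}\big).$$

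**Proof.** Let $T_n=(T+(Q_n-t_0)_+)/(18\lambda)$ and $C_1\ge144\lambda^4$. For deterministic $v_n$ of norm at most $1$, the variable $\langle X_n,v_n\rangle$ is centred Gaussian with variance at most $\lambda^3$. By (T2),
$$\mathbb E\exp\frac{(2\langle X_n,v_n\rangle^2-T_n)_+}{8\lambda^3}\le1+\mathbb Ee^{\langle X_n,v_n\rangle^2/(4\lambda^3)}\,\mathbb Ee^{-T_n/(8\lambda^3)}\le1+\sqrt2\,\bar p\,e^{-T/(144\lambda^4)} .$$
We apply this to two kinds of sequences $(v_n)$:

- the constant sequences with value in the net $\mathcal S$ of (T3);
- for each $k$, the sequence of unit vectors $v_{k,n}$ along $\mu_k-\mu_{\kappa_n}$, with $v_{k,n}=0$ if $\kappa_n=k$.

There are at most $9^d+K$ sequences, and $K\le1/a_0$. By Chernoff's inequality and a union bound, with probability at least $1-\eta/4$ they all satisfy
$$\sum_n(2\langle X_n,v_n\rangle^2-T_n)_+\le\Xi':=C\big(d+A+N\bar p\,e^{-T/(144\lambda^4)}\big).$$
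For an arbitrary unit $v$, apply (T3) to the sum of $X_nX_n^{\mathsf T}$ over $\{n:\langle X_n,v\rangle^2>T_n\}$. This gives $\sum_n(\langle X_n,v\rangle^2-T_n)_+\le\Xi'$.

Now fix $\varphi$ and $v$. Let $\mu_k$ be a centroid nearest to $\varphi$, and $v'$ a unit vector along $\varphi-\mu_k$. Let $m_n$ be the largest of $\langle X_n,v\rangle^2$, $\langle X_n,v'\rangle^2$ and $\langle X_n,v_{k,n}\rangle^2$. Then $\sum_n(m_n-T_n)_+\le3\Xi'$.

Since $\|\varphi-\mu_k\|\le\|\delta_n\|$ and $\|\mu_k-\mu_{\kappa_n}\|\le2\|\delta_n\|$, we have $\zeta_n^2\le9m_n$. For $n\in\mathcal I(\varphi)$, (5) gives $(Q_n-t_0)_+\le9\lambda m_n$, so $m_n-T_n\ge(9m_n-T)/18$. The sum in the lemma is therefore at most $108\,\Xi'$. ∎

### B.2 The event $\mathcal E$

We first choose a small $\beta=\beta(\lambda,\Lambda)\le\min\{1/(10\lambda^3),1/(32\lambda)^2\}$, and then a large $C_0$. Put $c_0=2\lambda\sqrt\beta$ and $r=c_0\sqrt h\le\sqrt h/16\le\Delta/64$.

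Let $\mathcal E$ be the event on which Lemma 2 holds for $T=\beta h$ and $T=\beta s$, and, for all $k$,
$$\sum_n\int_s^\infty\bar w(Q_n+t)dt\le\frac{4NphL(s)}\eta,\quad\sum_{\mathcal C_k}w(Q_n+h)\ge\frac{N_kp}2,\quad\sum_{\mathcal C_k}\bar w(Q_n-h)\le2\Lambda N_kp.\tag{6}$$
By Markov's inequality, the first bound fails with probability at most $\eta/4$. By the multiplicative Chernoff bounds, the others fail with total probability at most $2Ke^{-n_0p/8}\le\eta/4$. Hence $\mathbb P(\mathcal E)\ge1-\eta$.

Set $\Gamma=16\lambda NphL(s)/\eta+32\lambda^2\Lambda\,\Xi(\beta s)$. When $C_0\ge C_1/\beta$, conditions (1) bound each of $d+A$, $N\bar pe^{-\beta h/C_1}$ and $NphL(s)/\eta$ by $hn_0p/C_0$. For large $C_0$, therefore,
$$\max\{\Gamma,\Xi(\beta h)\}\le\beta^3hn_0p .\tag{7}$$
We now work on $\mathcal E$ and abbreviate $w_n=w(q_n(\varphi))$ and $\bar w_n=\bar w(q_n(\varphi))$.

### B.3 Fixed points and contraction

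**Step 1: distant clusters.** Let $\mathcal D=\{n:\|\delta_n\|\ge\Delta/2\}$, so that $\|\delta_n\|^2\ge4\lambda s$ on $\mathcal D$. We claim that, for every $\varphi$,
$$\sum_{\mathcal D}\bar w_n\|\delta_n\|^2\le\Gamma,\qquad\text{and hence}\qquad\sum_{\mathcal D}\bar w_n\le\frac\Gamma{4\lambda s}\le\frac{\beta^3n_0p}4 .\tag{8}$$
Let $n\in\mathcal D$. If $|\zeta_n|\le\|\delta_n\|/(4\lambda)$, then (5) gives $q_n\ge Q_n+x$ with $x=\|\delta_n\|^2/(2\lambda)\ge2s$. Therefore
$$\bar w_n\|\delta_n\|^2\le2\lambda x\,\bar w(Q_n+x)\le4\lambda\int_s^\infty\bar w(Q_n+t)\,dt .$$
Otherwise $\zeta_n^2\ge s/(4\lambda)\ge2\beta s$, so $\|\delta_n\|^2\le16\lambda^2\zeta_n^2\le32\lambda^2(\zeta_n^2-\beta s)_+$. Summing the two cases with (6) and Lemma 2 proves (8).

**Step 2: one iteration reaches a ball.** Let $\varphi\in\mathcal U$. By (8), $\mathcal D$ does not contain all indices. So $\|\varphi-\mu_k\|<\Delta/2$ for a unique $k$, and $\mathcal D$ is the complement of $\mathcal C_k$. We have
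$$G_N(\varphi)-\mu_k=M^{-1}\Big(\sum_nw_nX_n+\sum_{\mathcal D}w_nP_n(\mu_{\kappa_n}-\mu_k)\Big),\qquad\|M^{-1}\|\le\frac\lambda W .\tag{9}$$
By Cauchy–Schwarz, Lemma 2 and (7), the first sum has norm at most
$$\big[W(\beta hW+\Xi(\beta h))\big]^{1/2}\le W\sqrt{2\beta h}.$$
By (7) and (8), the second has norm at most $2\lambda\sqrt{W\Gamma}\le4\lambda\beta W\sqrt{\beta h}$. Since $\sqrt2+4\lambda\beta\le2$, we obtain $G_N(\varphi)\in\mathcal B_k$.

**Step 3: weights on the ball.** Let $\varphi\in\mathcal B_k$. For $n\in\mathcal C_k$ with $\zeta_n^2\le2\beta h$, (5) gives
$$|q_n-Q_n|\le2r\sqrt{2\beta h}+\lambda r^2\le10\lambda^3\beta h\le h .$$
At most $\Xi(\beta h)/(\beta h)\le\beta^2n_0p$ indices of $\mathcal I(\varphi)$ have $\zeta_n^2>2\beta h$. With (6) and (8), this gives
$$W\ge N_kp/4,\qquad\sum_n\bar w_n\le3\Lambda N_kp\le12\Lambda W .\tag{10}$$
In particular $\mathcal B_k\subset\mathcal U$, and Step 2 gives $G_N(\mathcal B_k)\subset\mathcal B_k$.

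**Step 4: contraction.** Differentiating the identity $\sum_nw_nP_n(Y_n-G_N(\varphi))=0$ gives
$$DG_N(\varphi)=-2M^{-1}\sum_nw'(q_n)\,P_n(Y_n-G_N(\varphi))(Y_n-\varphi)^{\mathsf T}P_n .$$
Let $\varphi,\varphi'\in\mathcal B_k$. The distance $\|\mu_{\kappa_n}-\varphi'\|$ is at most $r$ on $\mathcal C_k$ and at most $3\|\delta_n\|$ on $\mathcal D$. For every unit $v$, Lemma 2 and (7), (8), (10) therefore give
$$\sum_n\bar w_n\langle v,P_n(Y_n-\varphi')\rangle^2\le2\Big(\beta h\sum_n\bar w_n+\Lambda\Xi(\beta h)\Big)+2\lambda^2\Big(r^2\sum_n\bar w_n+9\Gamma\Big)\le C_2\beta hW,$$
where $C_2=C_2(\lambda,\Lambda)$ does not depend on $\beta$. Use this with $\varphi'=\varphi$ and $\varphi'=G_N(\varphi)$. Since $|w'|\le\bar w/h$, Cauchy–Schwarz yields $\|DG_N(\varphi)\|\le2\lambda C_2\beta$. We choose $\beta$ so that this is at most $1/2$.

Banach's theorem gives a unique fixed point $\hat\varphi_k$ in $\mathcal B_k$. By Step 2, these are all the fixed points in $\mathcal U$. Step 2 also gives (ii), because $4r\le\sqrt h$. At $\hat\varphi_k$, the Hessian of $J$ is $2M(I-DG_N)$. There, $M^{1/2}DG_NM^{-1/2}$ is symmetric with spectral radius at most $1/2$, so the Hessian is positive definite. This proves (i).

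### B.4 Estimation error

The contraction gives $\|\hat\varphi_k-\mu_k\|\le2\|G_N(\mu_k)-\mu_k\|$. We use (9) at $\varphi=\mu_k$.

The vectors $w(Q_n)X_n$, $n\in\mathcal C_k$, are independent and centred. As $w\le1$ is non-increasing, Chebyshev's association inequality gives
$$\mathbb E\|w(Q_n)X_n\|^2\le\lambda\,\mathbb E[w(Q_n)Q_n]\le\lambda\,\mathbb Ew(Q_n)\,\mathbb EQ_n\le\lambda^3\Lambda pd .$$
Let $W'=\sum_{\mathcal D}w_n$. By (8), $\beta sW'\le\Gamma$ and $W'\le N_kp$. The terms of the sums in (9) indexed by $\mathcal D$ thus add up to a vector of norm at most
$$\big[W'(\beta sW'+\Xi(\beta s))\big]^{1/2}+\lambda\sqrt{W'\Gamma}\le C\sqrt{N_kp\,\Gamma}.$$
By (10), the left side of (2) is at most $C(d+\Gamma)/(N_kp)$. Finally, (1) gives $\bar p/(a_0p)\le e^{\beta s/(2C_1)}$ for large $C_0$. Substituting the definition of $\Gamma$ yields (2). ∎

## Appendix C. Proofs for the two kernels

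### C.1 Proof of Corollary 1

Write $w(t)=\mathbb P(V>t)$ for all real $t$, with $V\sim\chi^2_d$ independent of the data. Take $h=\sqrt d$, $t_0=\infty$ and $\bar w(t)=\Lambda_0w(t-\sqrt d)$. The hypotheses allow us to assume that $d$ is large.

For $t\ge d+\sqrt d$, we have $w(t)+hf(t)\le w(t-h)$, because $f$ decreases on $[d,\infty)$. For smaller $t$, Stirling's formula gives $w+hf\le C$, while $w(t-h)\ge w(d)\ge c$. So $w+h|w'|\le\bar w$ for an absolute $\Lambda_0$.

We have $\mathbb EQ_n=\operatorname{tr}(P_n\mathbf C_n)$ and $\operatorname{Var}Q_n\le2\lambda^4d$. Chebyshev's inequality and the central limit theorem for $V$ give
$$\mathbb Ew(Q_n+h)\ge\tfrac12w\big(d+(2+2\lambda^2)\sqrt d\big)\ge p(\lambda)>0 .$$
Assumption 3 therefore holds with $\Lambda=\Lambda_0/p$.

For $t\ge2(\tau+\sqrt d)$, (T4) gives
$$\mathbb E\bar w(Q_n+t)\le\Lambda_0\,\mathbb P(V-Q_n>\tau+t/2)\le Ce^{-c\psi(t)} .$$
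Since $\int_0^\infty e^{-c\psi(t)/2}dt\le C\sqrt d$, we get $L(s)\le Ce^{-c\psi(s)/2}$. The hypotheses make $\psi(s)/A$ as large as needed. This proves (1), and the error bound follows from (2). ∎

### C.2 Proof of Proposition 1

Put $k=\kappa_j$, $P_n^*=(\mathbf C_n+\mathbf C_j)^{-1}$, $u_n=w(|Y_n-Y_j|^2_{P_n^*})$ and $W^*=\sum_nu_n$. Fix a small $\varepsilon=\varepsilon(\lambda)$.

For $n\in\mathcal C_k\setminus\{j\}$, the weight $u_n$ is uniform on $[0,1]$, and $u_j=1$. Apply Markov's inequality to the number of $n\in\mathcal C_k$ with $u_n<\eta$. It gives $W^*\ge\eta n_0/2$ with probability at least $1-2\eta$.

Next apply Lemma 2 with $P_n^*$ and $2\lambda$ in place of $P_n$ and $\lambda$, and with $t_0=\infty$ and $T=\varepsilon\sqrt d$. The hypotheses give $\Xi(T)\le T\eta n_0/2$. Outside a further event of probability $\eta/4$, Cauchy–Schwarz thus yields $\|\sum_nu_nP_n^*Z_n\|\le W^*\sqrt{2T}$.

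For $n\notin\mathcal C_k$, let $D_n=\|\mu_{\kappa_n}-\mu_k\|$. The argument of $w$ in $u_n$ has the form $V'+2xg+x^2$, where $V'\sim\chi_d^2$, $g\sim\mathcal N(0,1)$ and $x^2\ge D_n^2/(2\lambda)$. Hence
$$\mathbb Eu_n\le\mathbb P(V-V'>x^2/2)+\mathbb P(g<-x/4)\le Ce^{-c\psi(D_n^2)} .$$
It follows that
$$\mathbb E\sum_{n\notin\mathcal C_k}u_nD_n\le CNd^{1/4}e^{-c\psi(\Delta^2)/2}\le\varepsilon\eta^2n_0d^{1/4}.$$
Outside a further event of probability $\eta$, this sum is at most $2\varepsilon W^*d^{1/4}$.

The first step therefore lands within $2\lambda(\sqrt{2\varepsilon}+\lambda\varepsilon)d^{1/4}$ of $\mu_k$, hence in $\mathcal B_k$ for small $\varepsilon$. Intersecting with $\mathcal E$ and applying Theorem 2 completes the proof. ∎

### C.3 Proof of Corollary 2

Here $Q_n\sim\chi^2_d$. We use $\varrho=f/F$ and Lemma 3 of Appendix E. Put $t_p=F^{-1}(p)$, $t_0=t_p+2h$ and $\bar w=3\cdot\mathbf 1_{(-\infty,t_0]}$. Then
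$$\mathbb Ew(Q_n+h)\ge p,\qquad \mathbb E\bar w(Q_n-h)=3F(t_p+3h).$$
Let $C_0$ correspond to $\Lambda=14$, and let $B_0$ be a large constant.

*Case $B\ge B_0$.* Take $p=e^{-B/2}$ and $h=1/(2\varrho(t_p))\asymp\sqrt{d/B}$. Log-concavity gives $F(t_p+x)\le pe^{x/(2h)}$. Thus $3F(t_p+3h)\le14p$ and
$$\bar p=\int_0^\infty e^{-x}F(t_0+hx)\,dx\le2ep .$$
The first condition in (1) follows from $d\ge CA^2B$. The second follows from $n_0p=\sqrt d\,e^{B/2}$ and $A\le\sqrt d$, if $B_0$ is large.

*Case $B<B_0$.* Take $p=1/2$ and $h=\sqrt d+4C_0d/n_0$. Assumption 3 and the first two conditions in (1) follow directly from the hypotheses.

In both cases, with $y_0=\log(1/p)$, we have $c\sqrt{d/y_0}\le h\le C\Delta_*^2$. For a large constant $b$, put
$$y_1=y_0+A+b\asymp A+B,\qquad t_1=F^{-1}(e^{-y_1}),\qquad s_0=t_0-t_1\ge h.$$
Log-concavity and Lemma 3 give
$$L(s_0)=\frac3{ph}\int_{-\infty}^{t_1}F\le\frac{3F(t_1)}{ph\,\varrho(t_1)}\le Ce^{-A-b}\le\frac{a_0\eta}{C_0},$$
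$$s_0\le2h+C\int_{y_0}^{y_1}\sqrt{d/y}\,dy\le2h+C(A+b)\sqrt{d/y_1}\le C\Delta_*^2 .$$
Hence $s\ge s_0$. As $L$ is non-increasing, (1) holds. ∎

## Appendix D. Proof of Theorem 3

The idea is that every kernel produces a mixture of nearest-neighbour averages. Small neighbourhoods are too noisy, and large ones contain many points of the second cluster.

Take $\mu_1=0$ and $\mu_2=\Delta v$, with $v$ a unit vector. Put $m=d/\Delta^2$, $\gamma=1/3600$ and $\varepsilon=10^{-5}$. Constants $c,C$ are absolute here and do not depend on $c_1,c_2$. We choose $c_1$ small, and then $c_2$ small. Since $A+B\le\log(10N)\le5c_2d$, we have
$$c_1/\sqrt{5c_2}\le\Delta^2\le3c_1d.$$
So $m$, and then $\Delta$, can be made as large as needed.

### D.1 Events that do not depend on the kernel

Write $Z_n=\sigma_n\sqrt{V_n}\,\xi_n/\|\xi_n\|$, where $\sigma_n^2\in\{1,1-\tau/d\}$, and the $V_n\sim\chi^2_d$ and $\xi_n\sim\mathcal N(0,I)$ are all independent. By (T4), with probability at least $0.99$ all $V_n$ and $\|\xi_n\|^2$ lie in $[d/2,2d]$. Then $Z_n=\alpha_n\xi_n$ with $\alpha_n\in[1/3,2]$, and $|Q_n-V_n|\le2\tau$.

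Consider the uniform variables $F(V_n)$ in cluster 1, in cluster 2, or in the whole sample, and let $N'$ be the size of that sample. By Chernoff's bound for binomial variables, there is an absolute $i_0\ge7$ such that, with probability at least $0.99$, the order statistics of all three samples satisfy
$$\frac{3i}{4N'}\le U_{(i)}\le\frac{3i}{2N'}\qquad(i_0\le i\le N').\tag{11}$$

Let $R_n$ be the increasing rank of $V_n$ in the whole sample. For a set $S$ of $j\ge1$ indices, define
$$\ell(S)=\frac1j\sum_{n\in S}\log\Big(e+\frac{R_n}j\Big)\ge1 .$$
This serves as a code length in a weighted union bound, since
$$\sum_{|S|=j}e^{-2j\ell(S)}\le\frac1{j!}\Big(\sum_{R\ge1}(e+R/j)^{-2}\Big)^j\le\frac{(j/e)^j}{j!}\le1 .$$
Conditionally on the $V_n$, apply (T5) with $x=8j\ell(S)$ to the matrix $(\xi_n)_{n\in S}$ and to the vector $(\langle\xi_n,v\rangle)_{n\in S}$. The total failure probability is at most $3\sum_{j\ge1}e^{-6j}<0.01$. Put $E_S=5\sqrt{|S|\ell(S)}$. For all $S$ and all $u\in\mathbb R^N$ supported on $S$, we obtain
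$$\frac{\sqrt d-E_S}3\|u\|\le\Big\|\sum_nu_nZ_n\Big\|\le2(\sqrt d+E_S)\|u\|,\qquad\Big|\sum_nu_n\langle Z_n,v\rangle\Big|\le2E_S\|u\| .\tag{12}$$
These events hold together with probability greater than $9/10$. The rest of the proof is deterministic.

### D.2 Nearest neighbours of a point close to $\mu_1$

Let $\|\varphi\|\le\Delta/50$. Order the data by distance to $\varphi$, and let $S_j$ consist of the first $j$ indices. We have $q_n-Q_n=-2\langle Z_n,\varphi-\mu_{\kappa_n}\rangle+\|\varphi-\mu_{\kappa_n}\|^2$. For $\emptyset\ne I\subset S$, applying (12) to the indicators of $I$ and $I\cap\mathcal C_2$ gives
$$\Big|\frac1{|I|}\sum_{I}(q_n-Q_n)\Big|\le C\Big(\Delta^2+\frac{d+|S|\ell(S)}{|I|}\Big).\tag{13}$$

**Claim 1.** *If $j\ge\gamma m$, then $\ell(S_j)\le\varepsilon^2\Delta^2$.*

Let $S'=\{n:R_n\le j\}$, so that $\ell(S')\le2$. Since $\sum_{S_j}q_n\le\sum_{S'}q_n$, (13) gives
$$\frac1j\sum_{S_j}(V_n-V_{(j)})_+\le\frac1j\Big(\sum_{S_j}V_n-\sum_{S'}V_n\Big)\le C\Big(\tau+\Delta^2+\frac dj+\ell(S_j)\Big).$$
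By (11), $F(V_{(j)})\ge1/N$. Lemma 3 thus gives $\varrho\le1/H$ on $[V_{(j)},\infty)$, with $H=c\sqrt{d/\log N}$. Also $F(V_n)/F(V_{(j)})\ge R_n/(2j)$ when $R_n\ge j$. Therefore
$$(V_n-V_{(j)})_+\ge H\log_+\frac{R_n}{2j}\ge H\Big(\log\Big(e+\frac{R_n}j\Big)-2\Big).$$
As $\tau\le\Delta^2/c_1$ and $d/j\le\Delta^2/\gamma$, we obtain
$$H(\ell(S_j)-2)\le C\big(\Delta^2/c_1+\ell(S_j)\big).$$
For fixed $c_1$, the lower bounds on $H$ and $\Delta$ tend to infinity as $c_2\to0$. The claim follows.

**Claim 2.** *If $j\ge\gamma m$, then $|S_j\cap\mathcal C_2|\ge j/16$.*

Suppose not, and put $i=\lceil j/16\rceil\ge i_0$. Then $S_j$ has at most $i-1$ indices in cluster 2 and at least $15i-14\ge13i$ in cluster 1. In particular $N_1\ge13i$, so
$$d/N_1\le C\Delta^2.\tag{14}$$
We can choose two sets of $i$ indices: $I\subset S_j\cap\mathcal C_1$, whose $V_n$ have rank at least $12i$ within cluster 1, and $I'\subset\mathcal C_2\setminus S_j$, whose $V_n$ have rank at most $2i$ within cluster 2. By (11),
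$$V_n\ge t:=F^{-1}(9i/N_1)\ \text{ on }I,\qquad d/2\le V_n\le t':=F^{-1}(3i/N_2)\ \text{ on }I' .$$
On $I'$ we have $F(V_n)\le6i/N$, so (11) gives $R_n\le8i$ and $\ell(I')\le3$. Since $\sum_Iq_n\le\sum_{I'}q_n$, (13) and Claim 1 yield
$$(t-t')+\tau/2\le t-(1-\tau/d)t'\le C\Delta^2,\tag{15}$$
where $t>t'$.

We next show that $A\sqrt{d/(A+B)}\le C\Delta^2$. This is clear if $\Delta^2\ge\sqrt{dA}$. Otherwise,
$$1+\log\frac1{F(t')}\le C+\log\frac{N\Delta^2}d\le C(A+B).$$
Lemma 3 and the inequality $\log(3N_2/N_1)\ge A/3$ then give
$$t-t'\ge\frac{\log(3N_2/N_1)}{\varrho(t')}\ge cA\sqrt{\frac d{A+B}},$$
and (15) gives the desired bound.

Together with (14) and (15), this proves $\tau+\Delta_*^2\le C\Delta^2$. That is false for $c_1<1/C$, which proves the claim.

### D.3 End of the proof

Suppose that $\varphi$ is a fixed point for some kernel. Then $\varphi=\sum_nu_nY_n$, where the probability vector $u$ is non-increasing along our ordering. Hence $u=\sum_j\pi_j\mathbf 1_{S_j}/j$ for a probability vector $\pi$.

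Let $j_1=\min(N,\lceil m\rceil)\le2m$ and $u'=\sum_{j\le j_1}\pi_j\mathbf 1_{S_j}/j$. We have $\ell(S_{j_1})\le\varepsilon^2\Delta^2$, either by Claim 1 or because $\ell(S_N)\le2$. Therefore $E_{S_{j_1}}\le5\varepsilon\sqrt{2d}\le\sqrt d/2$.

For $j>j_1$, (12) and Claim 1 give
$$\Big\|\frac1j\sum_{S_j}Z_n\Big\|\le3\Delta,\qquad\Big|\frac1j\sum_{S_j}\langle Z_n,v\rangle\Big|\le10\varepsilon\Delta .$$
The fixed-point equation gives $\|\sum_nu_nZ_n\|\le2\Delta$, so $\|\sum_nu'_nZ_n\|\le5\Delta$. The lower bound in (12) now yields $\|u'\|\le30/\sqrt m$. Consequently,
$$\sum_{j\le\gamma m}\pi_j\le\sqrt{\gamma m}\,\|u'\|\le\frac12 .$$
By Claim 2, $u$ gives mass at least $1/32$ to cluster 2. Using the last bound in (12) for $u'$,
$$\langle\varphi,v\rangle\ge\frac\Delta{32}-10\varepsilon\Delta-2E_{S_{j_1}}\|u'\|\ge\frac\Delta{32}-435\,\varepsilon\Delta>\frac\Delta{50}.$$
This contradicts $\|\varphi\|\le\Delta/50$. ∎

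## Appendix E. Instrumental lemmas

We use the following published results.

- **(T1)** The convolution of two integrable log-concave functions is log-concave (Prékopa, 1973). The cdf of a log-concave density on $\mathbb R$ is also log-concave.
- **(T2)** For a centred Gaussian $Z$, a closed symmetric convex set $S$ and a linear form $l$, one has $\mathbb P(Z\in S,|l(Z)|\le x)\ge\mathbb P(Z\in S)\,\mathbb P(|l(Z)|\le x)$ (Šidák, 1967). By integration over level sets, $\mathbb E[a(Q_n)b(|l(Z_n)|)]\le\mathbb Ea(Q_n)\,\mathbb Eb(|l(Z_n)|)$ for non-negative $a,b$ with $a$ non-increasing and $b$ non-decreasing.
- **(T3)** There is a set $\mathcal S$ of at most $9^d$ unit vectors such that $\|H\|\le2\max_{v\in\mathcal S}|v^{\mathsf T}Hv|$ for every symmetric matrix $H$ (Vershynin, 2018, Sections 4.2 and 4.4).
- **(T4)** If $Q=\sum_{i=1}^da_ig_i^2$, with independent standard Gaussians $g_i$ and $0\le a_i\le\lambda^2$, then $\mathbb P(|Q-\mathbb EQ|>x)\le2e^{-c\psi(x)}$ (Laurent and Massart, 2000, Lemma 1).
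- **(T5)** For a $d\times j$ standard Gaussian matrix $H$, each of the bounds $\max_{\|u\|=1}\|Hu\|\le\sqrt d+\sqrt j+\sqrt{2x}$ and $\min_{\|u\|=1}\|Hu\|\ge\sqrt d-\sqrt j-\sqrt{2x}$ fails with probability at most $e^{-x}$ (Davidson and Szarek, 2001, Theorem II.13).

**Lemma 3.** *There are absolute $c,C>0$ such that the following holds for $d\ge C$. The function $\varrho=f/F$ is non-increasing. If $F(t)=e^{-y}$ with $0<y\le cd$, then $\varrho(t)\le C\sqrt{(1+y)/d}$. If also $y\ge\log2$, then $\varrho(t)\ge c\sqrt{y/d}$.*

**Proof.** We have $(\log f)'(t)=(d-2-t)/(2t)$. So $f$ and $F$ are log-concave, and $\varrho$ is non-increasing.

Let $t=d-z\sqrt d$ with $0\le z\le\sqrt d/2$. Log-concavity of $f$ gives $\varrho(t)\ge(\log f)'(t)$. Stirling's formula gives $\varrho(t)\ge\varrho(d)\ge f(d)\ge c/\sqrt d$. Hence $\varrho(t)\ge c(1+z)/\sqrt d$.

With $x=\sqrt d/(1+z)$, we have $(\log f)'\le2/x$ on $[t-x,t]$. Thus $F(t)\ge e^{-2}xf(t)$, and so $\varrho(t)\asymp(1+z)/\sqrt d$.

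Integrating from $t$ to $d$ and using $F(d)\ge1/2$ gives $1+y\asymp(1+z)^2$. These values of $z$ cover $\log2\le y\le cd$, which proves both bounds on that range. For $y<\log2$, the upper bound follows from the monotonicity of $\varrho$. ∎

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.
- S. Arora and R. Kannan. Learning mixtures of separated nonspherical Gaussians. *Ann. Appl. Probab.*, 2005.
- M. Azizyan, Y.-C. Chen, A. Singh and L. Wasserman. Risk bounds for mode clustering. arXiv:1505.00482, 2015.
- D. Comaniciu and P. Meer. Mean shift: a robust approach toward feature space analysis. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2002.
- S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *J. Mach. Learn. Res.*, 2007.
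- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
- K. Huang, X. Fu and N. Sidiropoulos. On convergence of Epanechnikov mean shift. *AAAI*, 2018.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- H. D. Nguyen. Likelihood estimation of Gaussian mixtures with one mode per component. arXiv:2612.40592, 2026.
- D. Pastor, E. Dupraz, I. Hbilou and G. Ansel. A novel theoretical analysis for clustering heteroscedastic Gaussian data without knowledge of the number of clusters. arXiv:2604.01943, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.
- S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *J. Comput. System Sci.*, 2004.
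- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.
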